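\documentclass[11pt]{amsart}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title[The uniform CLT under random truncation]{A short proof of the uniform central limit theorem under random truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Left truncation, Lynden-Bell estimator, Donsker class, Rao--Blackwell inequality}

\begin{abstract}
We give a short proof of the uniform central limit theorem (CLT) of Fakoor and Zamini for Lynden-Bell integrals. Under their assumptions, a positive fraction of the observations forms an ordinary sample from the distribution of interest, and the Lynden-Bell estimator is a conditional expectation of the empirical measure of that sample. Tightness then follows from Jensen's inequality, and the same inequality reduces the finite-dimensional limits to indicators of half-lines. The proof involves no entropy calculation and applies to every Donsker class.
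\end{abstract}

\maketitle

\section{\bf Introduction and Preliminaries}

A uniform CLT describes the joint fluctuations of a whole family of estimated integrals. For completely observed data such theorems are well understood. Let $X_1,X_2,\ldots$ be independent and identically distributed (i.i.d.) with distribution function $F$, and let $\mathbb P_k=k^{-1}\sum_{i\le k}\delta_{X_i}$. We identify distribution functions with their measures. A class $\mathcal F\subseteq L^2(F)$ of measurable functions is called \emph{$F$-Donsker} if the process $\varphi\mapsto\sqrt k\int\varphi\,d(\mathbb P_k-F)$ converges in law to a tight limit in $\ell^\infty(\mathcal F)$, the space of bounded functions on $\mathcal F$. Ossiander \cite{Oss} proved that a finite bracketing entropy integral is sufficient.

For left-truncated data, the estimator of Lynden-Bell \cite{LB} takes the place of $\mathbb P_k$. Woodroofe \cite{Wo} and Wang, Jewell and Tsai \cite{WJT} studied its limit as a process indexed by half-lines. Stute and Wang \cite{SW} proved the CLT for the integral of a single function, by a long expansion that ends in a H\'ajek projection. The earlier uniform representation in \cite{SGV} requires a Vapnik--Chervonenkis class and, as noted in \cite{SW}, a moment condition that excludes constant envelopes.

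Fakoor and Zamini \cite[Theorem 2]{FZ} gave the uniform CLT under Ossiander's condition, a counterpart of the theorem of Bae and Kim \cite{BK} for censored data. Their argument uses the expansion of \cite{SW}, the uniformity of its remainder (stated with details omitted in \cite[Remark 1.1]{SW}), and a bracketing estimate for the influence functions. The purpose of this paper is to prove their uniform CLT without any of these three steps.

Our tool is a random rematching of the observed values with the truncation times. It comes from permutation tests for truncated data. Its invariance property and its sequential construction, both reproved in Lemma \ref{match}, can be found in Efron and Petrosian \cite[Sections 2 and 3]{EP}; see also \cite{DGH}. Averages over matchings are also treated as conditional expectations in \cite{HLP}, in the setting of optimal transport. What we add is to read the Lynden-Bell estimator as a Rao--Blackwellized empirical measure and to derive the limit theorem from this. We are not aware of an earlier use of that argument.

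We now describe the model. A variable of interest with distribution function $F$ is recorded only if it is at least as large as an independent truncation variable with distribution function $G$. This has probability $\alpha=\int G\,dF>0$. As usual we condition on the number $n$ of recorded pairs. The observations $(Y_i,T_i)$, $1\le i\le n$, are then i.i.d.\ copies of a pair $(Y,T)$ with law
\begin{equation}\label{law}
H^*(dy,dt)=\alpha^{-1}I(t\le y)\,F(dy)\,G(dt).
\end{equation}
Thus $Y$ has law $dF^*=\alpha^{-1}G\,dF$. Let $F_n^*$ be the empirical measure of the $Y_i$. We take $F$ continuous, so that almost surely the $Y_i$ are distinct, and put
\[
C_n(y)=\frac1n\sum_{i=1}^nI(T_i\le y\le Y_i),\qquad C(y)=EC_n(y)=\alpha^{-1}G(y)(1-F(y)).
\]
The Lynden-Bell estimator $F_n$ is defined by
\begin{equation}\label{LB}
1-F_n(x)=\prod_{i:\,Y_i\le x}\Big(1-\frac1{nC_n(Y_i)}\Big).
\end{equation}
It is a probability measure on $\{Y_1,\ldots,Y_n\}$, because $nC_n(\max_iY_i)=1$. We write $a_F=\inf\{x:F(x)>0\}$ and $b_F=\sup\{x:F(x)<1\}$, and likewise for $G$.

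Below, $\|\cdot\|_2$ is the norm of $L^2(F)$, and $\|\cdot\|_{\mathcal H}$ is the supremum norm over a class $\mathcal H$. For a signed measure $\nu$ this means $\|\nu\|_{\mathcal H}=\sup_{\varphi\in\mathcal H}|\int\varphi\,d\nu|$. Outer probability $P^*$, outer expectation $E^*$ and convergence in law $\Rightarrow$ are as in \cite{VW}, with samples defined on their canonical product spaces.

\begin{definition}
Let $N_{[\,]}(\epsilon)$ be the least number of sets $\{\varphi:l\le\varphi\le u\}$, with $l,u\in L^2(F)$ and $\|u-l\|_2<\epsilon$, that cover $\mathcal F$. Put $J(1)=\int_0^1\sqrt{\log N_{[\,]}(\epsilon)}\,d\epsilon$.
\end{definition}

\begin{definition}
Let $\rho(\varphi_1,\varphi_2)$ be the standard deviation of $\varphi_1-\varphi_2$ under $F$. Put $\mathcal F_\delta=\{\varphi_1-\varphi_2:\varphi_1,\varphi_2\in\mathcal F,\ \rho(\varphi_1,\varphi_2)<\delta\}$.
\end{definition}

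We use three textbook facts, none of which concerns truncation.
\begin{itemize}
\item[(E1)] If $J(1)<\infty$, then $\mathcal F$ is $F$-Donsker (\cite{Oss}; \cite[Theorem 2.5.6]{VW}).
\item[(E2)] If $\mathcal F$ is $F$-Donsker, then $(\mathcal F,\rho)$ is totally bounded and
\[
\lim_{\delta\downarrow0}\limsup_{k\to\infty}\sqrt k\,E^*\|\mathbb P_k-F\|_{\mathcal F_\delta}=0
\]
\cite[Lemma 2.3.11 and Corollary 2.3.12]{VW}.
\item[(E3)] If $(\mathcal F,\rho)$ is totally bounded, then a sequence of processes in $\ell^\infty(\mathcal F)$ converges in law to a tight limit whenever its finite-dimensional distributions converge and it is asymptotically uniformly $\rho$-equicontinuous in probability \cite[Theorems 1.5.4 and 1.5.7]{VW}.
\end{itemize}

Section 2 states the theorem and deduces it from two propositions, which are proved in Section 3.

\section{\bf Main results}

We study the process
\[
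G_n(\varphi)=\sqrt n\int\varphi\,d(F_n-F)
\]
under the assumption of \cite{FZ}, whose label we keep.

\medskip
\noindent{\bf Assumption B.} $a_G<a_F$, and $F$ is continuous.
\medskip

For $\varphi\in L^2(F)$ define
\[
\psi(w)=\int_{t>w}[\varphi(w)-\varphi(t)]\,dF(t),\qquad
\zeta(\varphi)=\frac{\psi(Y)}{C(Y)}-\int_T^Y\frac{\psi}{C^2}\,dF^*.
\]
Let $\zeta_i(\varphi)$ be the same expression at $(Y_i,T_i)$, and let $U_n(\varphi)=n^{-1/2}\sum_{i\le n}\zeta_i(\varphi)$. All these quantities are linear in $\varphi$.

\begin{theorem}\label{main}
Let Assumption B hold. Suppose that $J(1)<\infty$ or, more generally, that $\mathcal F\subseteq L^2(F)$ is $F$-Donsker. Then $G_n\Rightarrow W$ in $\ell^\infty(\mathcal F)$, where $W$ is a tight centered Gaussian process with
\[
\operatorname{Cov}(W(\varphi_1),W(\varphi_2))=\operatorname{Cov}(\zeta(\varphi_1),\zeta(\varphi_2)).
\]
\end{theorem}

The case $J(1)<\infty$ is Theorem 2 of \cite{FZ}. The first proposition identifies the limit. It is a case of the theorem of Stute and Wang \cite{SW}, and we prove it independently.

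\begin{proposition}\label{fidi}
Let Assumption B hold and let $\varphi\in L^2(F)$. Then $E\zeta(\varphi)=0$, $E\zeta(\varphi)^2<\infty$, and $G_n(\varphi)-U_n(\varphi)\to0$ in probability.
\end{proposition}

The second proposition gives tightness.

\begin{proposition}\label{tight}
Let Assumption B hold and let $\mathcal F$ be $F$-Donsker. Then for every $\epsilon>0$,
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}P^*\big(\|G_n\|_{\mathcal F_\delta}>\epsilon\big)=0.
\]
\end{proposition}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
By (E1) we may assume that $\mathcal F$ is $F$-Donsker. The process $G_n$ is bounded on $\mathcal F$, since $F_n-F$ is a convex combination of the $\delta_{Y_i}-F$. By Proposition \ref{fidi} and the multivariate CLT, its finite-dimensional distributions converge to those of $W$. Total boundedness is part of (E2), and Proposition \ref{tight} is the asymptotic equicontinuity. Now apply (E3).
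\end{proof}

\begin{remark}
The Donsker hypothesis cannot be weakened in general, since $F_n$ is the ordinary empirical measure when $b_G\le a_F$. The inequality $a_G<a_F$ is used only to ensure that $a_F$ is finite and $G(a_F)>0$. The case $G(a_F)=0$, which \cite{SW} treats for a single function under further moment conditions, lies outside Assumption B and is not covered here.
\end{remark}

\section{\bf Proofs}

Assumption B is in force throughout. Write
\[
a=a_F,\qquad p=G(a)/\alpha>0,\qquad m=\#\{i\le n:T_i\le a\}.
\]
Almost surely the $Y_i$ are distinct and lie in $(a,b_F)$, and we work on this event. By \eqref{law}, for every Borel set $B$,
\begin{equation}\label{early}
P(Y\in B,\ T\le a)=pF(B).
\end{equation}
Hence $m/n\to p$ in probability, and given the set $\{i:T_i\le a\}$, the corresponding $Y_i$ are i.i.d.\ with law $F$. We also note that
\begin{equation}\label{low}
C(y)\ge c(x):=p(1-F(x))>0\qquad\text{for }a\le y\le x<b_F.
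\end{equation}

Let $Z=(Y_i,T_i)_{i\le n}$, and for a permutation $\sigma$ let $Z^\sigma=(Y_{\sigma(i)},T_i)_{i\le n}$. Call $\sigma$ \emph{admissible} if $T_i\le Y_{\sigma(i)}$ for all $i$; the identity is admissible. Given $Z$, choose $\pi$ uniformly among the admissible permutations.

\begin{lemma}\label{match}
The rematched sample $Z^\pi$ has the same law as $Z$. Moreover, on $\{m\ge1\}$,
\begin{equation}\label{RB}
F_n=E\Big[\frac1m\sum_{i:\,T_i\le a}\delta_{Y_{\pi(i)}}\ \Big|\ Z\Big],
\end{equation}
where the conditional expectation is the finite average over admissible permutations.
\end{lemma}

\begin{proof}
Let $D=\{z:t_i\le y_i\text{ for all }i\}$ and $K(z)=\#\{\sigma:z^\sigma\in D\}$. The sample $Z$ has density $\alpha^{-n}I_D$ with respect to $(F\otimes G)^n$. Both this product measure and $K$ are invariant under the maps $z\mapsto z^\sigma$. So the density of $Z^\pi$ at $z\in D$ is
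\[
\sum_\sigma\frac{\alpha^{-n}I_D(z^{\sigma^{-1}})}{K(z)}=\alpha^{-n},
\]
which proves the first claim.

To build an admissible permutation, hand out the ordered values $Y_{(1)}<\cdots<Y_{(n)}$ one at a time. The value $Y_{(j)}$ may go to any unused index $i$ with $T_i\le Y_{(j)}$. The $j-1$ indices already used all satisfy this inequality, so the number of choices is
\[
r_j=\#\{i:T_i\le Y_{(j)}\}-(j-1)=nC_n(Y_{(j)}),
\]
whatever the earlier choices were. Therefore $\pi$ is obtained by choosing uniformly at each step. An index $i$ with $T_i\le a$ is eligible at every step until it is used. For such an index, by \eqref{LB},
\[
P(Y_{\pi(i)}>x\mid Z)=\prod_{j:\,Y_{(j)}\le x}(1-1/r_j)=1-F_n(x).
\]
Averaging over these $m$ indices gives \eqref{RB}.
\end{proof}

\begin{lemma}\label{compare}
For every class $\mathcal H\subseteq L^2(F)$, every $q\ge1$ and $1\le k\le n$,
\[
E^*\big[\|F_n-F\|_{\mathcal H}^q\,I(m=k)\big]\le P(m=k)\,E^*\|\mathbb P_k-F\|_{\mathcal H}^q.
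\]
\end{lemma}

\begin{proof}
Let $u:\mathbb R^k\to[0,\infty]$ be any measurable majorant of the function $(x_1,\ldots,x_k)\mapsto\|k^{-1}\sum_i\delta_{x_i}-F\|_{\mathcal H}^q$. Put $h(Z)=u((Y_i)_{i:\,T_i\le a})$ if $m=k$, and $h(Z)=0$ otherwise. Rematching does not change $m$, so \eqref{RB} and Jensen's inequality give
\[
\|F_n-F\|_{\mathcal H}^q\,I(m=k)\le E[h(Z^\pi)\mid Z].
\]
The right side is measurable. By Lemma \ref{match} and \eqref{early}, its mean is $Eh(Z)=P(m=k)\,Eu(X_1,\ldots,X_k)$. Take the infimum over $u$.
\end{proof}

The only expansion we need concerns one fixed point $x<b_F$, where \eqref{low} keeps all denominators away from zero. It is classical (see \cite{CL,St}), and we include a proof. Let $\mathcal S$ be the linear span of the indicators of $(-\infty,x]$, $a<x<b_F$. Since $F$ is concentrated on $(a,b_F)$, the space $\mathcal S$ is dense in $L^2(F)$.

\begin{lemma}\label{step}
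Proposition \ref{fidi} holds for $\varphi\in\mathcal S$.
\end{lemma}

\begin{proof}
By linearity we may take $\varphi=I_{(-\infty,x]}$. Then $\psi=(1-F(x))\varphi$. By \eqref{low}, $\zeta(\varphi)$ is bounded, and it is centered because $P(T\le y\le Y)=C(y)$. Also $U_n(\varphi)=\sqrt n\,(1-F(x))L_n$, where
\[
L_n=\int_a^x\frac{dF_n^*}{C}-\int_a^x\frac{C_n}{C^2}\,dF^*=O_P(n^{-1/2}).
\]

The Dvoretzky--Kiefer--Wolfowitz inequality, applied to the $T_i$ and to the $Y_i$, gives $\sup_y|C_n(y)-C(y)|=O_P(n^{-1/2})$. Hence $1/C_n=1/C-(C_n-C)/C^2+O_P(n^{-1})$ uniformly on $[a,x]$. Take logarithms in \eqref{LB}, and use $-\log(1-s)=s+O(s^2)$ and $\int_a^xdF^*/C=-\log(1-F(x))$. We obtain
\begin{equation}\label{log}
\begin{split}
-\log(1-F_n(x))&=\int_a^x\frac{dF_n^*}{C_n}+O_P(n^{-1})\\
&=-\log(1-F(x))+L_n-V_n+O_P(n^{-1}),
\end{split}
\end{equation}
where $V_n=\int_a^x(C_n-C)C^{-2}\,d(F_n^*-F^*)=n^{-2}\sum_{i,j}v_{ij}$ and
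\[
v_{ij}=\int_a^x\frac{I(T_i\le y\le Y_i)-C(y)}{C^2(y)}\,(\delta_{Y_j}-F^*)(dy).
\]
The $v_{ij}$ are uniformly bounded. If an index occurs exactly once among $i,j,k,l$, then integrating out that observation gives $Ev_{ij}v_{kl}=0$. At most $3n^2$ quadruples remain, so $EV_n^2=O(n^{-2})$. Exponentiating \eqref{log} now gives $F_n(x)-F(x)=(1-F(x))L_n+O_P(n^{-1})$, as required.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{fidi}}]
Apply Lemma \ref{compare} with $\mathcal H=\{\varphi\}$ and $q=2$, multiply by $k$, and sum over $k$. This gives
\begin{equation}\label{var}
E\Big[\frac mn\,G_n(\varphi)^2\Big]\le\|\varphi\|_2^2\qquad\text{for all }\varphi\in L^2(F).
\end{equation}
If $\varphi\in\mathcal S$, then $\sqrt{m/n}\,G_n(\varphi)\Rightarrow N(0,pE\zeta(\varphi)^2)$ by Lemma \ref{step}. By \eqref{var} and Fatou's lemma for convergence in law, every $\varphi\in\mathcal S$ therefore satisfies
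\begin{equation}\label{zeta}
E\zeta(\varphi)=0,\qquad E\zeta(\varphi)^2\le p^{-1}\|\varphi\|_2^2.
\end{equation}

Now let $\varphi\in L^2(F)$, and choose $\varphi_j\in\mathcal S$ converging to $\varphi$ in $L^2(F)$ and $F$-almost everywhere. From $|\psi|\le|\varphi|+\|\varphi\|_2$, $dF^*\le\alpha^{-1}dF$ and \eqref{low} we have
\[
|\zeta(\varphi)|\le\frac{|\varphi(Y)|+\|\varphi\|_2}{c(Y)}+\frac{2\|\varphi\|_2}{\alpha\,c(Y)^2}.
\]
So $\zeta(\varphi)$ is well defined, and the same bound for $\varphi-\varphi_j$ shows that $\zeta(\varphi_j)\to\zeta(\varphi)$ almost surely. By \eqref{zeta} this sequence is Cauchy in mean square. It thus converges in mean square, and \eqref{zeta} extends to all of $L^2(F)$.

Put $R_n=\sqrt{m/n}\,(G_n-U_n)$. By \eqref{var} and \eqref{zeta},
\[
\sup_nE|R_n(\varphi)-R_n(\varphi_j)|\le(1+p^{-1/2})\,\|\varphi-\varphi_j\|_2\longrightarrow0\qquad(j\to\infty).
\]
For each fixed $j$, Lemma \ref{step} gives $R_n(\varphi_j)\to0$ in probability. Hence $R_n(\varphi)\to0$ in probability. Since $m/n\to p>0$, the proposition follows.
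\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{tight}}]
Split according to the value of $m$. Markov's inequality and Lemma \ref{compare}, with $\mathcal H=\mathcal F_\delta$ and $q=1$, give
\[
P^*\big(\|G_n\|_{\mathcal F_\delta}>\epsilon\big)\le P(m<np/2)+\frac{\sqrt{2/p}}{\epsilon}\,\sup_{k\ge np/2}\sqrt k\,E^*\|\mathbb P_k-F\|_{\mathcal F_\delta}.
\]
Let $n\to\infty$ and then $\delta\downarrow0$. The first term tends to zero because $m/n\to p$, and the second does so by (E2).
\end{proof}

\end{document}
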